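\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\overline{\mathrm{Regret}}_T}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\seeproof}[1]{\noindent\textbf{Proof:} See Sec.\,\ref{#1}.\hfill$\blacksquare$\medskip}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Zeroth-Order Online Optimization with Few Proximal Steps:\\ Tight Complexity and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

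\begin{abstract}
Online ADMM and its zeroth-order version, ZOO-ADMM, were designed to avoid the proximal step of a structured regularizer, which gradient methods take in every round. We determine how many such steps are needed over the whole horizon. The losses are convex Lipschitz functions of $m$ variables, chosen by an adaptive adversary and observed through their values, and every decision must be exactly feasible. Average regret $\epsilon$, at any level above the statistical rate, then takes
$\min\{\epsilon^{-2},\,m^2\log(1/\epsilon)\}$
proximal steps, up to powers of $\log m$ and $\log\log(1/\epsilon)$. In particular, the rate $O(\sqrt{(1+m/q)/T})$ for $T$ rounds and minibatch size $q$ is attained with $O(m^2\log T)$ steps in total, for any convex regularizer and any linear constraints. The lower bound holds for randomized methods, even with linear losses and full feedback. We also show that ZOO-ADMM with a fixed penalty can have average regret of order $T^{-1/4}$, contrary to its published guarantee.
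\end{abstract}

\section{Introduction}
In regularized online convex optimization (OCO), a learner faces a stream of convex losses and also pays a fixed regularizer, which may encode sparsity, a graph structure or hard constraints. The standard methods \citep{duchi10,xiao10} evaluate the proximal map of the regularizer once per round. For a structured regularizer each evaluation is a convex program, and these $T$ programs dominate the cost.

The online alternating direction method of multipliers (ADMM) replaces them with cheap splitting steps \citep{suzuki13,wang13}. \citet{liu18} combined it with random gradient estimates to obtain ZOO-ADMM. They sought a method that uses only function values, satisfies the linear constraints in every round, avoids the repeated proximal computation, and keeps the zeroth-order rate $O(\sqrt{m/T})$ of \citet{duchi15} and \citet{shamir17}. This leads to a basic question: \emph{how much proximal computation does feasible, gradient-free online learning require?}

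The cost of feasibility has mostly been studied with gradient feedback. One linear optimization per round gives total regret $O(T^{3/4})$ \citep{hazan12}. Sharp dimension-free bounds for that oracle were found recently \citep{sinha26,aggarwal26,weibel26}. With about one separation call per round, \citet{garber22} obtain regret $O(\kappa\sqrt T)$ and \citet{mhammedi24} obtains $\widetilde O(\sqrt{mT}+\kappa m)$, where $\kappa$ is the asphericity of the feasible set. For linear losses fixed in advance, the lazy leader of \citet{kalai05} makes $O(\sqrt T)$ calls. All these totals grow polynomially with $T$.

Much smaller totals are known in other settings. A single projection suffices for stochastic optimization when the iterates may be infeasible \citep{mahdavi12}. Closest in spirit to our upper bound, \citet{few26} shows that polylogarithmically many distinct experts suffice against an oblivious adversary. That result does not determine the oracle cost for convex losses and an unknown feasible set.

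Our contributions are the following.

$\bullet$ We give a gradient-free, exactly feasible method with average regret $O(\sqrt{(1+m/q)/T})$ that makes $O(m^2\log T)$ proximal calls in total. It needs no smoothness, no invertible constraint matrix, no strictly feasible point and no Lipschitz bound on the regularizer.

$\bullet$ We prove nearly matching lower bounds at every accuracy. With $N\lesssim m^2/\log m$ calls, simple blocking is optimal and the average regret is of order $1/\sqrt N$. Past $N\approx m^2$, the optimal regret falls geometrically until it meets the statistical rate. The threshold is thus quadratic in the dimension, whereas $\widetilde O(m)$ calls suffice for one offline problem.

$\bullet$ We derive versions that use only a separation oracle, or only the elementary operations of ADMM. We also show that the guarantee stated for ZOO-ADMM is incorrect.

\section{ADMM: from Splitting to a Proximal Budget}
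We study the problem of \citet{liu18},
\begin{equation}\label{eq:problem}
\min_{(x,y)\in\cC}\ \frac1T\sum_{t=1}^T f_t(x)+\phi(y),
\qquad \cC=\{(x,y)\in\cX\times\cY:\ Ax+By=c\},
\end{equation}
where $x\in\R^m$ and $y\in\R^d$. In round $t$ the learner plays $(x_t,y_t)$ and then evaluates $f_t$ at a few points. Its expected average regret is
\[
\Reg=\frac1T\,\E\Big[\sum_{t=1}^T\big(f_t(x_t)+\phi(y_t)\big)-\min_{(x,y)\in\cC}\sum_{t=1}^T\big(f_t(x)+\phi(y)\big)\Big].
\]
A \emph{proximal call} takes $v\in\R^m$ and $\gamma>0$, and returns
\begin{equation}\label{eq:prox}
\Prox(v,\gamma)\in\argmin_{(x,y)\in\cC}\Big\{\phi(y)+\frac1{2\gamma}\|x-v\|^2\Big\}
\end{equation}
together with the value $\phi(y)$. This is the step of the proximal gradient method, and it is a Euclidean projection when $\phi=0$. All norms are Euclidean. We write $C$ and $c_0$ for positive universal constants whose values may change between statements.

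\subsection{Background on ZOO-ADMM}
ZOO-ADMM uses a gradient estimate $\hat g_t$, fixed parameters $\rho,\alpha>0$ and step sizes $\eta_t\propto t^{-1/2}$:
\begin{align*}
x_{t+1}&=\Pi_{\cX}\Big[x_t+\tfrac{\eta_t}{\alpha}\Big(-\hat g_t+A^\top\big(\lambda_t-\rho(Ax_t+By_t-c)\big)\Big)\Big],\\
y_{t+1}&=\argmin_{y\in\cY}\big\{\phi(y)-\ip{\lambda_t}{By}+\tfrac\rho2\|Ax_{t+1}+By-c\|^2\big\},\\
\lambda_{t+1}&=\lambda_t-\rho(Ax_{t+1}+By_{t+1}-c).
\end{align*}
When $B$ is invertible it outputs $(x_t,y_t')$ with $y_t'=B^{-1}(c-Ax_t)$. Theorem~1 of \citet{liu18} asserts average regret $O(\sqrt{m/T})$ for these pairs. In general $y_t'$ need not lie in $\cY$. Even when it does, the asserted rate can fail.

\begin{proposition}\label{prop:admm}
Let $\cX=\cY=[-1,1]$ and $\phi(y)=|y|$, with the constraint $x-y=0$. Run ZOO-ADMM from zero with any fixed $\rho,\alpha,\eta_1>0$, steps $\eta_t=\eta_1/\sqrt t$, and random directions $\pm1$. For all large $T$ there are linear losses, fixed in advance and with slopes at most $2+\alpha/\eta_1$ in absolute value, on which the pairs $(x_t,y_t')$ have average regret $\Omega(T^{-1/4})$.
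\end{proposition}
\seeproof{sec:admm}

The published proof inserts a multiplier that depends on $t$ into an inequality that holds only for a fixed multiplier. Our example does not concern penalties that grow with $T$, or averaged iterates in stochastic optimization.

\subsection{Motivation of the new method}
Every proximal call yields a feasible pair, and convex combinations of such pairs are feasible at no further cost. The difficulty is that the convex hull of polynomially many points approximates a general convex set poorly.

We therefore call the oracle only when the accumulated gradient has moved appreciably. A learner who follows that movement with a long step earns a gain that is quadratic in the displacement. So calls produce either a cut, which removes possible comparators, or a gain against the remaining ones. One potential function measures both kinds of progress.

The potential draws on three known ideas: centroid cuts \citep{bertsimas04}, exponential weights averaged over the learning rate \citep{koolen15}, and the lifting of regret to a cone \citep{abernethy11}.

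For a minibatch size $1\le q\le m$ and a small radius $\nu>0$, we estimate the gradient from $2q$ function values,
\begin{equation}\label{eq:est}
\hat g_t=\frac mq\sum_{i=1}^q\frac{f_t(x_t+\nu u_{t,i})-f_t(x_t-\nu u_{t,i})}{2\nu}\,u_{t,i},
\end{equation}
where $u_{t,1},\dots,u_{t,q}$ is a fresh, uniformly random orthonormal system. For $q=1$ this is the estimator of \citet{shamir17}. Throughout, $V=1+m/q$.

\section{Algorithm and Convergence Analysis}
We make three assumptions.

$\bullet$ \textit{Assumption A:} The sets $\cX$ and $\cY$ are compact and convex, and $\cC\neq\emptyset$. The diameter of $\cX$ is at most $R$, and a point $v_0\in\cX$ is known. The function $\phi:\cY\to\R$ is convex and lower semicontinuous.

$\bullet$ \textit{Assumption B:} Each $f_t$ is convex and $L$-Lipschitz on a known convex neighborhood of $\cX$, where it may be evaluated.

$\bullet$ \textit{Assumption C:} The loss $f_t$ is chosen before the directions $u_{t,i}$ are drawn. It may depend on everything that came earlier, including the learner's plays and proximal calls.

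\medskip
The core of the method handles linear losses $\ip{g_t}{z}$ on an unknown convex set $K\subset\R^{n-1}$ that lies in the ball $Q_0$ of radius $D$ about the origin. It accesses $K$ through a \emph{test}. Given a point $z$, the test either accepts it or returns a \emph{cut}, which is a closed halfspace that contains $K$ but not $z$. We do not require accepted points to lie in $K$.

The algorithm maintains a convex set $Q\supset K$ and the \emph{slack}
\begin{equation}\label{eq:slack}
s(z)=\frac{\|z\|^2}{2\eta}+\sum_{t\text{ so far}}\big(\ip{g_t}{z-z_t}+32\eta\|g_t\|^2\big),
\end{equation}
where the $z_t$ are its plays. A lower bound on $s$ over $K$ is a regret bound. For a parameter $\tau>0$, the potential is
\begin{equation}\label{eq:potential}
\Psi=\int_0^{1/\tau}\!\!\int_Q\beta^{\,n+3}e^{-\beta s(z)}\,dz\,d\beta
=\int_\Omega\beta^4e^{-\beta s(\zeta/\beta)}\,d\zeta\,d\beta,
\end{equation}
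where $\Omega=\{(\zeta,\beta):0<\beta\le1/\tau,\ \zeta/\beta\in Q\}\subset\R^n$. The set $\Omega$ is convex, and so is the perspective $\beta s(\zeta/\beta)$. Normalizing the last integrand therefore gives a log-concave law $\pi$ for $\omega=(\zeta,\beta)$.

Fix $b=10^{-3}$. A \emph{frame} for $\pi$ is a vector $\mu$ and an invertible matrix $M$ such that $W=M^{-1}(\omega-\mu)$ satisfies
\begin{equation}\label{eq:frame}
\|\E_\pi W\|\le b/2,\qquad \tfrac12I\preceq\mathrm{Cov}_\pi W\preceq I.
\end{equation}
The mean and the square root of the covariance form a frame. We write $z(w)=\zeta/\beta$ when $\mu+Mw=(\zeta,\beta)$, and $\mu_n$ for the last coordinate of $\mu$.

\begin{algorithm}[ht]
\caption{Online cutting-plane method}\label{alg}
\begin{algorithmic}[1]
\State Input: $D,\eta,\tau$ and a test. Set $Q=Q_0$ and $s(z)=\|z\|^2/(2\eta)$.
\Statex \emph{Whenever a test returns a cut $H$, set $Q=Q\cap H$ and start a new epoch. Stop after round $T$.}
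\For{each epoch}
\State compute a frame $(\mu,M)$ for the current $\pi$; set $S=S'=0$, $U=0$, $j=0$
\State test the $2n$ points $z(\pm40b\,e_i)$, $i=1,\dots,n$
\While{$\|S\|<b$ and $U<b^2$ and $j<n$}
\State if $S'$ was updated in the previous round of this epoch, test $z(-20S')$
\State play $z_t=z(w_t)$, where $w_t=-10S-10(S-S')$
\State receive $g_t$ and update $s$ as in \eqref{eq:slack}
\State set $a_t=M^\top(g_t,-\ip{g_t}{z_t})$, \ $S=S+a_t$, \ $U=U+\eta\mu_n\|g_t\|^2$
\State if $\|S-S'\|\ge b/\sqrt n$, set $S'=S$ and $j=j+1$
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

Computing a frame involves no oracle calls, since $\pi$ is explicit. Our results count oracle calls and assume valid frames. The tolerance in \eqref{eq:frame} allows frames to be found, with high probability, by polynomial-time log-concave sampling \citep{lovasz07}.

\begin{proposition}\label{prop:core}
Suppose that $K$ contains a ball of radius $r$, that $\|g_t\|\le\Gamma$ for all $t$, and that $\tau\ge3\eta\Gamma^2/b^2$. Put
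\[
\bar s=\frac{D^2}{2\eta}+2D\Gamma T+32\eta\Gamma^2T,\qquad
\ell=\log\Big(\frac Dr\Big(2+\frac{\bar s}{\tau}\Big)\Big).
\]
On every such sequence $(g_t)$, Algorithm~\ref{alg} makes at most $Cn^2\ell$ tests, each $z_t$ is an explicit convex combination of accepted points, and
\[
\sum_{t=1}^T\ip{g_t}{z_t-u}\le\frac{D^2}{2\eta}+32\eta\sum_{t=1}^T\|g_t\|^2+C\tau n\ell\qquad\text{for all }u\in K.
\]
\end{proposition}
\seeproof{sec:core}

For problem \eqref{eq:problem}, we take $K$ to be a truncated epigraph of a Moreau envelope. One proximal call then implements the test and attaches a feasible pair to each accepted point. We feed the algorithm $g_t=(\hat g_t,1)$ and play the corresponding convex combination of these pairs.

\begin{theorem}\label{thm:upper}
Let Assumptions A--C hold, and let $0<\epsilon\le1/2$ and $1\le q\le m$. There is a method that uses $2q$ function values per round, always plays $(x_t,y_t)\in\cC$, makes at most
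\[
C\min\{\epsilon^{-2},\ m^2\log(1/\epsilon)\}
\]
proximal calls in total, and satisfies
\[
\Reg\le CLR\Big(\epsilon+\sqrt{\frac{1+m/q}{T}}\Big).
\]
\end{theorem}
\seeproof{sec:upper}

Neither bound depends on $A$, $B$, $\phi$ or $d$.

For the converse, call a method \emph{admissible} if it accesses $\cY$ and $\phi$ only through \eqref{eq:prox} and its plays are almost surely feasible on every instance. It may be randomized and may use unlimited computation. This is the proximal analogue of the oracle model of \citet{sinha26} and \citet{aggarwal26}.

\begin{theorem}\label{thm:lower}
Let $m\ge4$. Consider an admissible method that makes at most $N\ge1$ proximal calls, and allow it to see all of $f_t$ after round $t$. In each case below there is an instance with $\phi=0$ and affine losses, satisfying Assumptions A--C, on which the stated bound holds.
\begin{enumerate}
\item[(a)] If $N\le c_0m^2/\log m$ and $T\ge N$, then $\Reg\ge c_0LR/\sqrt N$.
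\item[(b)] If $I\ge1$ is an integer, $N\le m^2I/100$ and $T\ge(mI)^C$, then $\Reg\ge LR\,(mI)^{-CI}$. Here the adversary observes only the plays of earlier rounds.
\end{enumerate}
\end{theorem}
\seeproof{sec:lower}

In particular, $m^2/100$ calls never give sublinear total regret. The quadratic dependence has a simple source. The adversary can make all known feasible points expensive about $m$ times, while a single comparator stays cheap throughout. After each such move the learner needs about $m$ new points, since otherwise the losses can drift in a direction orthogonal to all of them.

\section{Convergence for Special Cases}
We consider a) a prescribed accuracy or minibatch size, b) gradient feedback with a separation oracle, and c) access to the constraints through splitting steps only.

Let $N^*(\epsilon)$ be the least number of proximal calls with which an admissible method, using $2q$ function values per round, can guarantee $\Reg\le\epsilon LR$.

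\begin{corollary}\label{cor:tight}
Let $m\ge4$, $0<\epsilon\le1/2$ and $T\ge CV/\epsilon^2$. Then
\[
c_0\min\Big\{\frac1{\epsilon^2},\frac{m^2}{\log m}\Big\}\le N^*(\epsilon)\le C\min\Big\{\frac1{\epsilon^2},\,m^2\log\frac1\epsilon\Big\}.
\]
If $\epsilon\le m^{-C}$, then also
\[
N^*(\epsilon)\ge \frac{c_0\,m^2\log(1/\epsilon)}{\log(m\log(1/\epsilon))}.
\]
\end{corollary}
\seeproof{sec:cors}

The bounds agree within a constant factor for $\epsilon\ge\sqrt{\log m}/m$, and within $O(\log^2m+\log\log(1/\epsilon))$ for all $\epsilon$. Taking $\epsilon$ of order $\sqrt{V/T}$ shows that the full minibatch rate costs $\min\{qT/m,\ m^2\log T\}$ calls, up to the same factors.

The next result replaces the $\widetilde O(T)$ separation calls of \citet{mhammedi24} with a logarithmic number. It also removes the factor $\sqrt m$ from the leading term of the regret.

\begin{corollary}\label{cor:sep}
Let $K\subset\R^m$ be a compact convex set, given by a separation oracle, that lies in a known ball of radius $D$ and contains some ball of radius $r$. Put $\ell_0=\log(2mTD/r)$. Given one subgradient of norm at most $L$ per round, Algorithm~\ref{alg} plays in $K$, makes $O(m^2\ell_0)$ separation calls, and has total regret $O(LD\sqrt{T+m\ell_0})$.
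\end{corollary}
\seeproof{sec:cors}

Finally, suppose that \eqref{eq:prox} cannot be solved exactly. A \emph{splitting step} consists of $O(1)$ products with $A,B,A^\top,B^\top$ and $O(1)$ projections onto $\cX$ and $\cY$.

\begin{corollary}\label{cor:split}
Let Assumptions A--C hold with $\phi=0$, $\mathrm{diam}\,\cY\le R$ and $\|[A\ B]\|\le1$. Suppose that $\epsilon=m^2\log(2T)/T\le1$. Using $2q$ function values per round and $O(T)$ splitting steps in total, one can play in $\cX\times\cY$ with
\[
\Reg\le CLR\big(\sqrt{V/T}+\epsilon\big),\qquad \max_t\|Ax_t+By_t-c\|\le2R\epsilon.
\]
\end{corollary}
\seeproof{sec:cors}

The residuals thus sum to $O(m^2\log T)$, with no constraint qualification. For comparison, \citet{wang13} bound the sum of squared residuals of online ADMM by $O(\sqrt T)$. Our splitting steps come in bursts, so their number is constant per round only on average.

\section{Applications}
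\subsection{Sensor selection}
In the sensor selection model of \citet{liu18}, the box constraint is placed on $x$ and the sensor budget on $y$, with $x=y$. The repaired pair of ZOO-ADMM has $y_t'=x_t$ and can violate the budget. Theorem~\ref{thm:upper} meets both constraints in every round, together with any further convex constraints on energy or coverage. It applies whenever the log-determinant losses are Lipschitz near the box. This holds, for example, when the observation vectors are bounded and a fixed positive definite prior information matrix is included.

\subsection{Structured Cox regression}
A graph-guided penalty has the form $\phi(y)=\gamma\|y\|_1$ with $y=Ax$, where $A$ is an incidence matrix. Each proximal step is then a total-variation denoising problem on the graph. For bounded covariates and coefficients, Theorem~\ref{thm:upper} needs only values of the partial likelihood and $O(m^2\log T)$ denoising problems. Its regret bound does not grow with $\gamma$ or with the number of edges.

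\section{Conclusion}
Feasible zeroth-order online optimization against an adaptive adversary requires about $\min\{\epsilon^{-2},m^2\log(1/\epsilon)\}$ proximal steps for average regret $\epsilon$. The results concern oracle complexity: our constants are large, and we make no claim about practical speed. The lower bounds also hold for deterministic methods on losses fixed in advance, because the adversary can simulate such a method. We leave open the remaining logarithmic factors, and the complexity of randomized methods on convex losses fixed in advance.

\section{Supplementary Material}
\subsection{Standard Facts and the Gradient Estimate}
We use the following facts.
\begin{itemize}
\item[(F1)] Linear images of log-concave vectors are log-concave. A real log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(X\ge0)\ge1/e$ and $\Pr(|X|>t)\le e^{1-t}$ \citep[Sec.\,5]{lovasz07}.
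\item[(F2)] If a law has density proportional to $e^{-F}$ on a convex set and $\nabla^2F\succ0$, then $\mathrm{Var}\,Y\le\E\ip{\nabla Y}{(\nabla^2F)^{-1}\nabla Y}$ for smooth $Y$ \citep{brascamp76}.
\item[(F3)] Let $u$ be uniform on the unit sphere of $\R^k$, $k\ge2$. A $1$-Lipschitz function of $u$ has variance at most $1/(k-1)$. For $\|v\|\le1$, we have $\Pr(|\ip uv|\ge t)\le2e^{-kt^2/2}$.
\end{itemize}

The tail bound in (F1) gives $\E|X|^k\le e\,k!$. For $|t|\le1/8$ it follows that
$\E e^{tX}\le1+t^2/2+e|t|^3/(1-|t|)\le e^{t^2}$.
Hence, in any frame,
\begin{equation}\label{eq:mgf}
\log\E_\pi e^{\ip uW}\le\tfrac b2\|u\|+\|u\|^2\qquad\text{for }\|u\|\le1/8.
\end{equation}
Next, let $H$ be a closed halfspace whose interior misses some point $w$ with $\|w\|\le1/5$. The component of $W$ along the outer unit normal of $H$ has mean at least $-b/2$ and density at most $\sqrt2$. Therefore
\begin{equation}\label{eq:cut}
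\Pr(W\notin H)\ge\frac1e-\sqrt2\Big(\frac15+\frac b2\Big)\ge0.08.
\end{equation}

\begin{lemma}\label{lem:est}
Let $L=1$, and let $\bar g_t$ be the mean of \eqref{eq:est} over the directions of round $t$. Then $\|\bar g_t\|\le1$, $\|\hat g_t\|^2\le m^2/q$ and $\E\|\hat g_t\|^2\le2m/q$. Moreover, $f_t(x_t)-f_t(x)\le\ip{\bar g_t}{x_t-x}+\nu$ for all $x\in\cX$.
\end{lemma}
\textbf{Proof:} Let $f_t^\nu$ be the average of $f_t$ over a ball of radius $\nu$. It is convex and $1$-Lipschitz, it satisfies $f_t\le f_t^\nu\le f_t+\nu$, and $\bar g_t=\nabla f_t^\nu(x_t)$ \citep{flaxman05}. This gives the first and last claims.

The difference quotient $h(u)$ in \eqref{eq:est} is odd, $1$-Lipschitz and bounded by $1$ on the sphere. Hence $\E h^2\le2/m$, by (F3) when $m\ge2$ and trivially when $m=1$. By orthonormality, $\|\hat g_t\|^2=(m/q)^2\sum_ih(u_{t,i})^2$, which gives the other two claims.\hfill$\blacksquare$

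\subsection{Proof of Proposition \ref{prop:admm}}\label{sec:admm}
For a linear loss $g_tx$ and a direction $\pm1$, the gradient estimate equals $g_t$. Put $k=\lceil T^{1/4}\rceil$ and $a=\min\{1,1/\rho\}/k$. Let $\xi_t$ be the triangular wave of period $4k$ that starts at $\xi_1=0$ and moves between $a$ and $-a$ in steps of size $a/k$. Its partial sums are at most $ak$ in absolute value. Define
\[
\Lambda_t=-\rho\sum_{i\le t}\xi_i\in[-1,1],\qquad
g_t=\Lambda_t-\rho\xi_t-\frac{\alpha}{\eta_t}(\xi_{t+1}-\xi_t).
\]
Since $\rho a\le1$ and $a/k\le T^{-1/2}$, we have $|g_t|\le2+\alpha/\eta_1$.

We claim that $(x_t,y_t,\lambda_t)=(\xi_t,0,\Lambda_t)$ for all $t$. If this holds at time $t$, the $x$-step gives $\xi_{t+1}$. The $y$-step gives $0$, because $|\lambda_t-\rho x_{t+1}|=|\Lambda_{t+1}|\le1$. The dual step then gives $\Lambda_{t+1}$.

Thus $y_t'=\xi_t$, and the total regret against $(0,0)$ is $\sum_t|\xi_t|+\sum_tg_t\xi_t$. The first sum is $\Omega(T^{3/4})$. For the second, we use $\sum_t\xi_t^2\le\sqrt T$ together with
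\begin{gather*}
\sum_t\Lambda_t\xi_t=-\frac\rho2\Big[\Big(\sum_t\xi_t\Big)^2+\sum_t\xi_t^2\Big],\\
-\sum_t\frac{\xi_t(\xi_{t+1}-\xi_t)}{\eta_t}\ge\sum_t\frac{\xi_t^2-\xi_{t+1}^2}{2\eta_t}\ge-\frac{a^2}{2\eta_T}.
\end{gather*}
The last step holds because $1/\eta_t$ is increasing. Hence $\sum_tg_t\xi_t\ge-O(\sqrt T)$.\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:core}}\label{sec:core}
Steps 1--4 concern a single epoch. In them, $\pi$, $\Omega$ and $Q$ are taken at the start of the epoch, sums run over its rounds, and expectations are under $\pi$ with the loss sequence held fixed.

\paragraph{Step 1: the plays are well defined.}
By \eqref{eq:cut}, no point $\mu+Mw$ with $\|w\|\le1/5$ can be separated from $\Omega$. All these points therefore lie in the interior of $\Omega$, so their last coordinate is positive and $z(w)\in Q$. Every tested or played point has $\|w\|\le40b<1/5$. It also follows that
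\begin{equation}\label{eq:beta}
0<\mu_n\le1/\tau,\qquad \beta=\mu_n(1+\ip hW)\quad\text{with }h=M^\top e_n/\mu_n,\ \ \|h\|\le5.
\end{equation}

At the time of a play we have $\|S-S'\|<b/\sqrt n$ and
\[
w_t=\tfrac12(-20S')+\tfrac12\big(-40(S-S')\big).
\]
The second point lies in the convex hull of the points $\pm40b\,e_i$. The first has been accepted, or it is $0$ and lies in the same hull. So $w_t=\sum_i\theta_iw^i$ is a convex combination of points $w^i$ whose images $z(w^i)$ were accepted. Let $\beta_i>0$ be the last coordinate of $\mu+Mw^i$. Then $z_t$ is the convex combination of the $z(w^i)$ with weights proportional to $\theta_i\beta_i$. Each epoch makes at most $3n$ tests.

\paragraph{Step 2: the size of one step.}
The linear function $Y_t(\omega)=\ip{g_t}{\zeta-\beta z_t}$ vanishes at $\mu+Mw_t$. Writing $z=\zeta/\beta$, we get
\begin{equation}\label{eq:Y}
Y_t=\beta\ip{g_t}{z-z_t}=\ip{a_t}{W-w_t}.
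\end{equation}
The negative log-density of $\pi$ is $\|\zeta\|^2/(2\eta\beta)-4\log\beta$ plus an affine function. Its Hessian form and the differential of $Y_t$ are
\[
\frac{\|d\zeta-z\,d\beta\|^2}{\eta\beta}+\frac{4\,d\beta^2}{\beta^2},
\qquad dY_t=\ip{g_t}{d\zeta-z\,d\beta}+Y_t\frac{d\beta}{\beta}.
\]
So (F2) gives $\mathrm{Var}\,Y_t\le\eta\|g_t\|^2\,\E\beta+\frac14\E Y_t^2$.

By \eqref{eq:frame} and \eqref{eq:Y}, we have $\mathrm{Var}\,Y_t\ge\frac12\|a_t\|^2$ and $|\E Y_t|\le\frac14\|a_t\|$. Thus $(\frac38-\frac1{64})\|a_t\|^2\le\eta\|g_t\|^2\,\E\beta$. Since $\E\beta\le(1+5b/2)\mu_n$ by \eqref{eq:beta}, we obtain
\begin{equation}\label{eq:step}
\|a_t\|^2\le3\eta\mu_n\|g_t\|^2\le3\eta\Gamma^2/\tau\le b^2.
\end{equation}
The loop condition now shows that the final values of $S$ and $U$ satisfy $\|S\|\le2b$ and $U\le2b^2$.

\paragraph{Step 3: the gain.}
The updates of $S'$ split the epoch into segments, the last of which may be unfinished. Let $\Delta_i$ be the sum of the $a_t$ over segment $i$, and put $P=\|S\|^2+\sum_i\|\Delta_i\|^2$. We apply the identity
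\[
2\sum_t\Big\langle a_t,\sum_{t'<t}a_{t'}\Big\rangle=\Big\|\sum_ta_t\Big\|^2-\sum_t\|a_t\|^2
\]
to the whole epoch and to each segment. With \eqref{eq:step}, this gives
\begin{equation}\label{eq:gain}
-\sum_t\ip{a_t}{w_t}=5P-10\sum_t\|a_t\|^2\ge5P-30U.
\end{equation}

\paragraph{Step 4: the potential drops.}
By \eqref{eq:beta}, \eqref{eq:Y} and \eqref{eq:gain}, the exponent $\beta s(z)$ changes during the epoch by
\[
\sum_t\ip{a_t}{W-w_t}+32U(1+\ip hW)\ \ge\ \ip uW+5P+2U,\qquad u=S+32Uh.
\]
Here $\|u\|\le\|S\|+160U\le1/16$. By \eqref{eq:mgf} and $U\le2\cdot10^{-6}$,
\[
\tfrac12\log\E e^{-2\ip uW}\le\tfrac b2\|u\|+2\|u\|^2\le\tfrac{b^2}4+\tfrac94\|u\|^2
\le\tfrac{b^2}4+\tfrac92\|S\|^2+115200\,U^2\le\tfrac{b^2}4+\tfrac92P+U.
\]
Let $\chi$ be the $\pi$-probability that $z$ lies in the cut that ends the epoch, with $\chi=1$ if there is no cut. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:drop}
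\log\frac{\Psi_{\mathrm{end}}}{\Psi_{\mathrm{start}}}\le\frac{b^2}4-\frac P2-U+\frac12\log\chi.
\end{equation}

An epoch is completed in one of three ways.
\begin{itemize}
\item $\|S\|\ge b$ or $j=n$. In both cases $P\ge b^2$.
\item $U\ge b^2$.
\item A cut is returned. A halfspace in $z$ corresponds to a halfspace in $\omega$, which excludes the tested point. Hence $\chi\le0.92$ by \eqref{eq:cut}.
\end{itemize}
In each case the right side of \eqref{eq:drop} is at most $-b^2/4$. For an epoch interrupted by the horizon it is at most $b^2/4$.

\paragraph{Step 5: counting epochs.}
Put $p=n+4$ and $\delta=1/(2+\bar s/\tau)$, so that $\ell=\log(D/(r\delta))\ge\log2$. Initially $s\ge0$. After $k$ completed epochs, and possibly one interrupted epoch, we therefore have
\begin{equation}\label{eq:psiupper}
\Psi\le\frac{\vol\,Q_0}{p\,\tau^p}\,e^{1-kb^2/4}.
\end{equation}
At all times $K\subset Q$, and $s\le\bar s$ on $Q_0$. Restricting \eqref{eq:potential} to $z\in K$ and $\beta\le\delta/\tau$ gives $\Psi\ge e^{-1}\delta^p\,\vol K/(p\tau^p)$. Since $\vol\,Q_0/\vol K\le(D/r)^{n-1}$, we get $kb^2/4\le2+p\ell$. So there are $O(n\ell)$ epochs and $O(n^2\ell)$ tests.

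\paragraph{Step 6: the regret.}
Suppose that the final slack satisfies $s(u)=-\Delta<0$ at some $u\in K$. By convexity, $s\le-\Delta/2+\tau$ on the set $(1-\delta)u+\delta K\subset K$. Restricting \eqref{eq:potential} to this set and to $\beta\ge1/(2\tau)$ gives
\[
\Psi\ge\frac{\delta^{n-1}\vol K}{2p\,\tau^p}\,e^{\Delta/(4\tau)-1}.
\]
Comparison with \eqref{eq:psiupper} shows that $\Delta\le4\tau(3+n\ell)$. By \eqref{eq:slack}, this is the stated regret bound.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}
\paragraph{Normalization.}
Rescale so that $L=R=1$, and call $(x^0,y^0)=\Prox(v_0,1)$. Then $\phi(y^0)\le\phi(y)+1/2$ for all $(x,y)\in\cC$. Translate $x$ and shift $\phi$ so that $x^0=0$ and $\phi(y^0)=0$. On $\cC$ we now have $\|x\|\le1$ and $\phi(y)\ge-1/2$. The best pair in hindsight $(x^*,y^*)$ is no worse than $(x^0,y^0)$, so $\phi(y^*)\le1$.

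Playing $(x^0,y^0)$ costs at most $3/2$ per round in regret, which settles the case $\sqrt{V/T}>1/2$. Otherwise we may increase $\epsilon$ and assume that $\sqrt{V/T}\le\epsilon\le1/2$. Take $\nu\le\epsilon$ small enough for Assumption B. We must show that the expected total regret is $O(\epsilon T)$.

Let $v_t$ be any bounded points that are determined before the directions of round $t$. The vectors $\bar g_t-\hat g_t$ are martingale differences, so
\begin{equation}\label{eq:noise}
\E\sum_t\ip{\bar g_t-\hat g_t}{v_t-x^*}\le\E\Big\|\sum_t(\bar g_t-\hat g_t)\Big\|\le\sqrt{2VT}.
\end{equation}
This holds although $x^*$ is random.

\paragraph{Case 1: $\epsilon^{-2}\le m^2\log(1/\epsilon)$.}
We run the proximal gradient method on blocks of length $k=\lceil\epsilon^2T\rceil$. Note that $V\le k\le2\epsilon^2T$, and put $\eta=1/\sqrt{kT}$. In block $j=0,1,\dots$, play $(x^j,y^j)$, let $G_j$ be the sum of the estimates $\hat g_t$, and then call
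\[
(x^{j+1},y^{j+1})=\Prox(x^j-\eta G_j,\ \eta k).
\]
In the fewer than $k$ leftover rounds, play $(x^0,y^0)$. This makes at most $1+\epsilon^{-2}$ calls.

The optimality condition of each call gives
\[
\ip{G_j}{x^j-x^*}+k\big(\phi(y^{j+1})-\phi(y^*)\big)\le\frac{\|x^j-x^*\|^2-\|x^{j+1}-x^*\|^2}{2\eta}+\frac\eta2\|G_j\|^2.
\]
We have $\E\|G_j\|^2\le2k^2+4Vk\le6k^2$ and $\sum_j(\phi(y^j)-\phi(y^{j+1}))\le1/2$. Sum over $j$, and apply Lemma~\ref{lem:est} and \eqref{eq:noise}. The expected total regret is at most
\[
\frac1{2\eta}+3\eta kT+2k+\nu T+\sqrt{2VT}=O(\epsilon T).
\]

\paragraph{Case 2: $\epsilon^{-2}>m^2\log(1/\epsilon)$.}
Now $m\le2/\epsilon$ and $T\ge m^2\log(1/\epsilon)$. Define
\[
\psi(v)=\min_{(x,y)\in\cC}\Big\{\phi(y)+\frac{\|x-v\|^2}{2\epsilon^2}\Big\},\qquad
K=\{(v,\sigma)\in\R^{m+1}:\ \psi(v)\le\sigma\le2\}.
\]
The function $\psi$ is a Moreau envelope, so it is convex and differentiable. The call $(x,y)=\Prox(v,\epsilon^2)$ gives both $\psi(v)$ and $\nabla\psi(v)=(v-x)/\epsilon^2$.

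We test a point $(v,\sigma)$ as follows. If $\sigma>2$, return the cut $\{\sigma'\le2\}$. If $\psi(v)>\sigma$, return the cut $\{\sigma'\ge\psi(v)+\ip{\nabla\psi(v)}{v'-v}\}$. Otherwise accept, and store the pair $(x,y)$. This pair satisfies
\begin{equation}\label{eq:witness}
(x,y)\in\cC,\qquad\phi(y)\le\sigma,\qquad\|x-v\|\le\sqrt5\,\epsilon.
\end{equation}
By \eqref{eq:witness}, $K$ lies in the ball of radius $D=3$ about the origin. Since $\psi(v)\le\|v\|^2/(2\epsilon^2)$, it contains the ball of radius $r=\epsilon$ about $(0,1)$. It also contains $z^*=(x^*,\phi(y^*))$.

Run Algorithm~\ref{alg} with $n=m+2$ and
\[
g_t=(\hat g_t,1),\qquad\Gamma^2=mV,\qquad\eta=\frac1{\sqrt{VT}},\qquad\tau=\max\Big\{\frac{3\eta\Gamma^2}{b^2},\ \epsilon^3T\Big\}.
\]
Lemma~\ref{lem:est} gives $\|g_t\|\le\Gamma$ and $\E\|g_t\|^2\le2V$. When the algorithm outputs $z_t=(v_t,\sigma_t)$ as a convex combination of accepted points, play the same combination $(x_t,y_t)$ of their stored pairs. The conditions \eqref{eq:witness} are convex, so they hold for $(x_t,y_t,v_t,\sigma_t)$. In particular, every play is feasible.

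We have $\bar s\le Cm^2T$, so $\bar s/\tau\le C\epsilon^{-5}$ and $\ell\le C\log(1/\epsilon)$. Hence there are $O(m^2\log(1/\epsilon))$ calls. Moreover,
\[
\tau n\ell\le C\eta Vm^2\log(1/\epsilon)+C\epsilon^3Tm\log(1/\epsilon)\le C\big(\sqrt{VT}+\epsilon T\big).
\]
By Lemma~\ref{lem:est}, \eqref{eq:witness} and \eqref{eq:noise},
\[
T\,\Reg\le(\nu+\sqrt5\,\epsilon)T+\sqrt{2VT}+\E\sum_t\ip{g_t}{z_t-z^*}.
\]
Proposition~\ref{prop:core} holds on every sample path, so the last term is at most $9/(2\eta)+64\eta VT+C\tau n\ell=O(\epsilon T)$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
We take $\phi=0$, the constraint $x=y$, a known ball $\cX$, and a convex set $\cY\subset\cX$. A call then returns a Euclidean projection onto $\cY$, which we call an \emph{answer}. Unused coordinates are set to zero. General values of $L$ and $R$ follow by rescaling.

\paragraph{Plays lie in the hull of the answers.}
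Fix the adversary's rule, and let $H$ be a rational closed halfspace that meets $\cY$. Run the method on $\cY$ and on $\cY\cap H$ with the same random bits. The two runs agree for as long as the answers of the first lie in $H$. The second run is almost surely feasible. Hence the event that all answers so far lie in $H$, while $x_t\notin H$, has probability zero.

Any point of $\cY$ outside the convex hull of the answers is separated from them by such an $H$. There are countably many such halfspaces, so $x_t$ lies in this hull almost surely.

\paragraph{Common structure.}
Write $x=(u,v)$, where $v$ ranges over the unit ball $\mathbb B^p$ of $\R^p$. There are $J$ stages of $T'=\lfloor T/J\rfloor$ rounds each, so that $JT'\ge T/2$. Any remaining rounds have zero loss. During a stage, an answer is \emph{old} if it was obtained in an earlier stage, and \emph{new} otherwise.

The loss is a nonnegative affine penalty on $u$, fixed within each stage, plus a multiple of $\ip{w_t}v$. The vector $w_t$ is a unit vector or zero, and it is constant on runs of consecutive rounds. At the start of each run its sign is chosen so that $\ip{w_t}{\sum_{t'<t}w_{t'}}\ge0$, as in \citet{abernethy08} and \citet{chen20}. A nonzero run of length $l$ then adds at least $l^2$ to $\|\sum w_t\|^2$. So if there are at most $k$ nonzero runs, of total length at least $JT'/2$, then
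\begin{equation}\label{eq:runs}
\Big\|\sum_tw_t\Big\|\ge\frac{JT'}{2\sqrt k}.
\end{equation}
The comparator takes $v^*$ to be the unit vector opposite to $\sum_tw_t$.

\paragraph{Part (a).}
Put $p=\lfloor m/2\rfloor$, $J=\lceil4N/p\rceil$, $h=\lceil48\log m\rceil$ and $a=1/\sqrt{Jh}$. If $c_0$ is small, the condition $1\le N\le c_0m^2/\log m$ forces $m$ to be large, and it gives
\begin{equation}\label{eq:sizes}
J\le N,\qquad Jh\le p,\qquad\sqrt{\frac{4\log(4N)}p}\le\frac1{2\sqrt J}.
\end{equation}
Let $\cY=[-a,a]^{Jh}\times\mathbb B^p$, and give each stage its own $h$ coordinates of $u$. In a stage the adversary draws independent uniform signs $\xi_i$ for these coordinates and uses
\[
f_t(u,v)=\frac1{\sqrt h}\sum_i(a-\xi_iu_i)+\ip{w_t}v.
\]
We may take $L=\sqrt2$ and $R=2\sqrt2$.

An old answer is independent of the signs of the current stage. By Hoeffding's inequality, its penalty is at least $a\sqrt h/2=1/(2\sqrt J)$, except with probability $e^{-h/8}$. Let $\mathcal E$ be the event that this bound holds for all stages and all old answers. Then $\Pr(\mathcal E^c)\le JNe^{-h/8}\le m^{-2}$.

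The adversary chooses $w_t$ after the calls of round $t$. It starts a new run only when a stage begins or a call has been made. If there are more than $p/2$ new answers, it takes $w_t=0$. Otherwise it takes a unit vector that is orthogonal to the $v$-parts of the new answers and satisfies $|\ip{w_t}v|\le1/(2\sqrt J)$ for all old answers. Such a vector exists. Indeed, the orthogonal complement has dimension at least $p/2$, and by (F3) and \eqref{eq:sizes} a random unit vector in it works with probability at least $1/2$.

On $\mathcal E$ the loss is nonnegative at every answer, and hence at every play. Outside $\mathcal E$ the learner's total loss is at least $-T$. At least $J/2$ stages contain at most $p/2$ calls, and there are at most $N+J\le2N$ runs. The comparator with $u_i^*=a\xi_i$ pays no penalty, so by \eqref{eq:runs} its total loss is at most $-T/(4\sqrt{2N})$. Therefore
\[
\Reg\ge\frac1{4\sqrt{2N}}-\frac1{m^2}\ge\frac1{8\sqrt N}.
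\]

\paragraph{Part (b).}
Put $h=\lfloor m/4\rfloor$, $p=2h$ and $J=hI$. Since $h\ge m/7$, we have $N\le Jh/2$. Set
\[
\gamma=16\sqrt{Jp},\qquad\Lambda=2\gamma^3,\qquad k=\big\lceil J^2h(2\sqrt\Lambda+1)\big\rceil.
\]
The assumption on $T$ ensures that $T'\ge\gamma p$. Let
\[
\cY=\mathcal P^h\times\mathbb B^p,\qquad\mathcal P=\{(a,a'):0\le a\le1,\ a^2\le a'\le1\},
\]
and write $u=(a_l,a_l')_{l\le h}$.

\emph{The penalties.} Index the stages lexicographically by pairs $(l,i)$ with $l\le h$ and $i\le I$. In stage $(l,i)$ the adversary draws a uniform digit $\xi_{l,i}\in\{0,\dots,k-1\}$ and puts $\theta_{l,i}=\sum_{j\le i}\xi_{l,j}k^{-j}$. It uses
\[
f_t(u,v)=\mathrm{pen}(u)+\gamma\ip{w_t}v,\qquad
\mathrm{pen}(u)=k^{2i}\big(a_l'-2\theta_{l,i}a_l+\theta_{l,i}^2\big).
\]
On $\cY$ we have $\mathrm{pen}(u)\ge k^{2i}(a_l-\theta_{l,i})^2$. The point $u^*=(\theta_{l,I},\theta_{l,I}^2)_{l\le h}$ has penalty at most $1$ in every stage.

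An old answer is independent of the current digit, and it has penalty below $\Lambda$ for at most $2\sqrt\Lambda+1$ values of that digit. Let $\mathcal E$ be the event that, in every stage, every old answer has penalty at least $\Lambda$. By the choice of $k$, $\Pr(\mathcal E)\ge1/2$.

\emph{The directions.} The adversary keeps a list of vectors, which is emptied when a stage begins. After any round with $f_t(x_t)<-1$, it appends the $v$-part $v_t$ of the play. It starts a new run only when a stage begins or the list grows. It then takes $w_t$ to be a unit vector orthogonal to the list, or zero once the list has $p$ vectors. This rule uses only earlier plays.

We claim that on $\mathcal E$ the list never reaches $p$ vectors in a stage with at most $h$ calls. Suppose that it does, and let $Z$ be the $p\times p$ matrix with these vectors as columns. Each listed vector has $|\ip{w_t}{v_t}|>1/\gamma$, so its distance from the span of its predecessors exceeds $1/\gamma$. Hence $|\det Z|>\gamma^{-p}$.

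Each listed play also has penalty below $\gamma$. As a convex combination of answers, it therefore puts weight at most $\gamma/\Lambda$ on the old ones. So all columns of $Z$ lie within $\gamma/\Lambda$ of an $h$-dimensional subspace that contains the $v$-parts of the new answers. In an orthonormal basis adapted to this subspace, $h$ rows of $Z$ have total squared norm at most $p$, and the other $h$ rows have total squared norm at most $p\gamma^2/\Lambda^2$. Hadamard's inequality and the AM--GM inequality give
\[
|\det Z|\le(2\gamma/\Lambda)^h=\gamma^{-p}.
\]
This contradiction proves the claim.

\emph{The regret.} At least $J/2$ stages contain at most $h$ calls, and there are at most $Jp$ nonzero runs. On $\mathcal E$, the claim and \eqref{eq:runs} therefore give $\gamma\|\sum_tw_t\|\ge8JT'$.

On every outcome, the learner's loss is at least $-1$ in all but $Jp$ rounds, and at least $-\gamma$ in those. The comparator's total loss is at most $JT'-\gamma\|\sum_tw_t\|$. The expected total regret is thus at least
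\[
\tfrac12\cdot8JT'-2JT'-\gamma Jp\ge JT'\ge T/2.
\]
We may take $L=3k^{2I}+\gamma$ and $R=2\sqrt m$. Then $2LR\le(mI)^{CI}$, which proves (b).\hfill$\blacksquare$

\subsection{Proofs of the Corollaries}\label{sec:cors}
\paragraph{Corollary \ref{cor:tight}.}
The upper bound is Theorem~\ref{thm:upper} with $\epsilon$ divided by a constant.

An admissible method must make at least one call. If $N^*>T$ or $N^*>c_0m^2/\log m$, the first lower bound is immediate. Otherwise Theorem~\ref{thm:lower}(a) gives $\epsilon\ge c_0/\sqrt{N^*}$.

For the second lower bound, take
$I=\lfloor c_0\log(1/\epsilon)/\log(m\log(1/\epsilon))\rfloor$ with $c_0$ small. Then $(mI)^{CI}<1/\epsilon\le T$ for the constant $C$ of Theorem~\ref{thm:lower}(b). Also $I\ge1$ once $\epsilon$ is below a sufficiently large inverse power of $m$. Hence $N^*>m^2I/100$.\hfill$\blacksquare$

\paragraph{Corollary \ref{cor:sep}.}
Use the separation oracle as the test, and let $g_t$ be a subgradient of $f_t$ at $z_t$. Accepted points lie in $K$, so the plays do too. Apply Proposition~\ref{prop:core} with $\Gamma=L$, $\eta=D/(L\sqrt{T+m\ell_0})$ and $\tau=3\eta L^2/b^2$. Then $\bar s/\tau\le C(T+m\ell_0)^{3/2}$, so $\ell=O(\ell_0)$. Each term of the regret bound is $O(LD\sqrt{T+m\ell_0})$.\hfill$\blacksquare$

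\paragraph{Corollary \ref{cor:split}.}
Normalize so that $L=R=1$ and $v_0=0$. Let $K$ be the closed $\epsilon$-neighborhood of $\{x:(x,y)\in\cC\text{ for some }y\}$. We may take $D=2$ and $r=\epsilon$. To test a point $v$, consider
\[
\min_{(x,y)\in\cX\times\cY}\ \max_{\|\lambda\|\le1}\ \ip\lambda{F(x,y)},\qquad F(x,y)=(Ax+By-c,\ x-v).
\]
The linear part of $F$ has norm at most $\sqrt2$, and both domains have bounded diameter. After $O(1/\epsilon)$ splitting steps, Mirror-Prox \citep{nemirovski04} therefore returns $(\bar x,\bar y)$ and $\bar\lambda=(\bar\lambda_1,\bar\lambda_2)$ with duality gap at most $\epsilon$.

If $\|F(\bar x,\bar y)\|\le2\epsilon$, accept $v$ and store $(\bar x,\bar y)$. Otherwise $\ip{\bar\lambda}F>\epsilon$ on all of $\cX\times\cY$. On $\cC$ this reads $\ip{\bar\lambda_2}{x-v}>\epsilon$. Hence $\ip{\bar\lambda_2}{z-v}\ge\|F(\bar x,\bar y)\|-2\epsilon>0$ for all $z\in K$, which is a cut.

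Run Algorithm~\ref{alg} with $g_t=\hat g_t$, $\nu\le\epsilon$, $\Gamma^2=mV$, $\eta=1/\sqrt{VT}$ and $\tau=3\eta\Gamma^2/b^2$. Play the corresponding convex combinations of the stored pairs. Then $\|Ax_t+By_t-c\|\le2\epsilon$ and $\|x_t-z_t\|\le2\epsilon$ for all $t$.

Here $\ell=O(\log 2T)$, so the total number of splitting steps is $O(m^2\ell/\epsilon)=O(T)$. Since $m^2\log(2T)\le T$, we also have $\tau n\ell=O(\sqrt{VT})$. Lemma~\ref{lem:est}, \eqref{eq:noise} and Proposition~\ref{prop:core} now bound the expected total regret by $O(\sqrt{VT}+\epsilon T)$.\hfill$\blacksquare$

\end{document}
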